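# The oracle property of the summary plot in a class of single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract** The link of a single-index model is usually explored by plotting the response against an estimated index. We ask when the data can be turned into a plot whose law is close in total variation to that of the true plot, up to the scale of the horizontal axis. We consider conditional densities on $[0,1]$ that are Hölder of order $\alpha>1$, bounded away from zero, and separated from independence. For centered normal predictors with unknown covariance, such a plot exists if and only if the dimension satisfies $p=o(n^\kappa)$, where $\kappa=\min\{1-1/\alpha,\,1-3/(2\alpha+2)\}$. The usual least squares plot already fails when $p$ is of order $\sqrt n$. For non-normal predictors with a density and four moments, the linearity condition is necessary even when $p$ is fixed. We also treat $s$-sparse directions with standard normal predictors, $p\ge n^{1+c}$, $\alpha\ge2$ and a coverage condition. There the exact condition is $s\log p=o(\sqrt n)$, while $s=o(n^\kappa)$ suffices if the nonzero coefficients are large enough to be selected.

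**Keywords** Adaptive lasso · Dimension reduction · Le Cam deficiency · Linearity condition · Oracle · Summary plot

## 1 Introduction

Let $Y$ be a scalar response, and let $X$ be a $p$-vector of predictors with mean zero and nonsingular covariance matrix $\Sigma$. Li and Duan (1989) introduced the model

$$Y=G(\eta^TX,e),\tag{1}$$

in which $e$ is independent of $X$ and $G$ is unknown. We normalize the index $Z=\eta^TX$ to have variance one. Many methods estimate the direction of $\eta$ without estimating $G$, under the linearity condition

$$E(X\mid\eta^TX)=\Sigma\eta\,\eta^TX.\tag{2}$$

The link is then read from the scatter plot of $Y$ against the index, which Cook (1998) calls the sufficient summary plot.

Zhu et al. (2011) follow this program. They regress a kernel estimate of the density of $Y$, evaluated at the responses, on the predictors with an adaptive lasso penalty. They study the oracle property of the resulting coefficients. In their application they go one step further: they plot the same responses against the fitted index, and find that the dispersion decreases from left to right.

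An oracle property for the coefficients does not cover this last step. Indeed, fitting a unimodal density of $Y$ tends to move central responses to the right, which by itself produces such a pattern. What the program needs is an oracle property for the plot.

Earlier work has treated particular uses of the plot. In fixed dimension, Gaïffas and Lecué (2007) attained the univariate minimax rate for the regression function. Forzani et al. (2023) showed that a root-$n$ consistent reduction does not change the limit law of a kernel smoother. In contrast, Kim et al. (2020) showed that ignoring the estimation of the reduction can distort parametric inference. When $p$ is proportional to $n$, Bellec (2022) represented adjusted fitted values as a noisy index, and Sawaya et al. (2024) used this to estimate a monotone link by deconvolution.

In this paper we treat all uses of the plot at once. We call an estimated plot *faithful* if its total variation distance from the true plot tends to zero. Any test, confidence band or visual judgment based on a faithful plot behaves asymptotically as it would on the true one. For the links of smoothness $\alpha>1$ specified in Sect. 2, we show the following.

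(R1) (Linearity). For predictors with a density and four moments, no procedure is faithful over the model unless (2) holds in every direction.

(R2) (Sharp threshold). For normal predictors with unknown $\Sigma$, a faithful procedure exists if and only if $p=o(n^\kappa)$, where

$$\kappa=\begin{cases}1-1/\alpha,&1<\alpha\le2,\\ (2\alpha-1)/(2\alpha+2),&\alpha\ge2.\end{cases}\tag{3}$$

If $p/n^\kappa\to\infty$, the worst-case distance tends to one for every procedure.

(R3) (Variable selection). Suppose that $X$ is standard normal, $p\ge n^{1+c}$, $\alpha\ge2$, and a given transformation of $Y$ has covariance with $Z$ bounded away from zero. A faithful procedure for $s$-sparse directions exists if and only if $s\log p=o(\sqrt n)$.

The main result is (R2). It needs no monotonicity or coverage condition, and it includes symmetric links. To our knowledge, no threshold of this kind has been published for model (1).

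Section 2 formulates the problem and examines the least squares plot. Section 3 gives the threshold and a procedure that attains it. Section 4 treats variable selection. The proofs are in the Appendix.

## 2 Plot recovery

We take $Y\in[0,1]$, after a fixed monotone transformation if necessary. We identify the link with the conditional density $q(z,y)$ of $Y$ given $Z=z$.

Let $\mu$ be the product of $N(0,1)$ and the uniform law on $[0,1]$. Write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $|\cdot|$ for the Euclidean norm. Put $k=\lceil\alpha\rceil-1$. The Hölder norm $\|f\|_\alpha$ is the largest of the suprema of the partial derivatives of $f$ of orders $0,\dots,k$, in absolute value, and the $(\alpha-k)$-Hölder constants of those of order $k$. The class $\mathcal Q$ consists of the links that satisfy

1. $q\ge1/B$;
2. $\|q\|_\alpha\le B$;
3. $\|q-\bar q\|\ge1/B$, where $\bar q(y)=Eq(\xi,y)$ and $\xi\sim N(0,1)$.

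Throughout, $\alpha>1$ is fixed, and $B$ is any fixed number larger than a constant $B_0(\alpha)$. Conditions 1 and 2 are customary in the comparison of experiments (Nussbaum 1996). Condition 1 is a real restriction; it excludes, for example, the normal linear model. Condition 3 says that $Y$ depends on the index by a definite amount.

Let $\boldsymbol X=(x_1,\dots,x_n)^T$ and $\boldsymbol Y=(y_1,\dots,y_n)^T$ be a sample from (1), and put $\boldsymbol Z=\boldsymbol X\eta=(z_1,\dots,z_n)^T$. Only the direction of $\eta$ is of interest, so we define the true plot as

$$\mathcal S=([\boldsymbol Z],\boldsymbol Y),$$

where $[\boldsymbol Z]$ is the line spanned by $\boldsymbol Z$. A *procedure* is any randomized function $\widehat{\mathcal S}$ of $(\boldsymbol X,\boldsymbol Y)$ with values in the same space. Let

$$\delta_n=\inf_{\widehat{\mathcal S}}\ \sup\ \mathrm{TV}\{\mathcal L(\widehat{\mathcal S}),\mathcal L(\mathcal S)\}.\tag{4}$$

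The supremum is over $q\in\mathcal Q$ and $\eta$, and also over $\Sigma$ when it is unknown. This is the deficiency of Le Cam (1964) of the data relative to the true plot. A procedure is faithful if its supremum in (4) tends to zero.

**Theorem 1** *Fix $p\ge2$. Suppose that the law of $X$ is known and has a density and finite fourth moments. If (2) fails for some direction, then $\liminf\delta_n>0$.*

Condition (2) holds in every direction only for elliptical laws (Eaton 1986). Thus, among these designs, only elliptical ones can admit a faithful procedure. The information calculation behind Theorem 1 mirrors that of Shao et al. (2010), who showed that (2) permits adaptive estimation of the direction. From now on we take $X\sim N(0,\Sigma)$.

Next we examine the usual plot. Let $\boldsymbol T\in\mathbb R^n$ be any nonconstant vector computed from $\boldsymbol Y$. Let $\widehat\beta$ be its least squares slope on $\boldsymbol X$, fitted with an intercept. Denote by $\rho_n$ and $\widehat\rho_n$ the sample correlations of $\boldsymbol T$ with $\boldsymbol Z$ and with $\boldsymbol X\widehat\beta$.

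**Theorem 2** *Let $X$ be normal and $2\le p\le n-2$. Then*

$$\widehat\rho_n^2=\rho_n^2+(1-\rho_n^2)\,\Xi,\qquad \Xi\sim\mathrm{Beta}\Big(\frac{p-1}2,\frac{n-p-1}2\Big),\tag{5}$$

*with $\Xi$ independent of $(\boldsymbol Z,\boldsymbol Y)$. Suppose that $\rho_n^2=\rho^2+O_p(n^{-1/2})$ for a constant $\rho^2<1$. Then the total variation distance between the laws of $([\boldsymbol X\widehat\beta],\boldsymbol Y)$ and $\mathcal S$ stays away from zero if $\liminf p/\sqrt n>0$. It tends to one if $p/\sqrt n\to\infty$.*

The assumption on $\rho_n$ holds for the transformation of Zhu et al. (2011) with a fixed link and bandwidth, provided that its population version is nonconstant. The sample moments are then V-statistics with square-integrable kernels.

The proof also shows that, given $(\boldsymbol Z,\boldsymbol Y)$, the expected fitted vector contains $\boldsymbol T$ itself with weight $(p-1)/(n-2)$. This is the effect described in Sect. 1. In their application the weight is only $0.012$, so we see no reason to question their conclusion.

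## 3 The corrected plot

### 3.1 The rationale

We first give a heuristic for (3). An estimated direction acts on the index like a measurement error of variance $p/n$. It damps a feature of the link at frequency $L$ by a fraction $pL^2/n$.

Suppose that the true plot can barely resolve $K$ independent features at this frequency. The total error in recovering them fluctuates by a fraction $K^{-1/2}$. Hence the damping becomes visible when $pL^2\sqrt K/n$ is of order one.

Smoothness allows $K\asymp nL^{-2\alpha}$, subject to $1\le K\le L^2$. The worst case is $K=1$ when $\alpha<2$, and $K=L^2$ when $\alpha>2$. These two cases give the two branches of (3).

### 3.2 The oracle property

**Theorem 3** (Sharp threshold) *Let $X\sim N(0,\Sigma)$, let $p=p_n\ge2$, and let the link range over $\mathcal Q$.*

1. *(Attainment). If $p/n^\kappa\to0$, the procedure of Sect. 3.3 is faithful, uniformly over all $\Sigma$, $\eta$ and $q\in\mathcal Q$.*
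2. *(Impossibility). If $\liminf p/n^\kappa>0$, then $\liminf\delta_n>0$. If $p/n^\kappa\to\infty$, then $\delta_n\to1$. These statements hold along any subsequence, and even when $\Sigma=I$ is known.*

For $\alpha>2$ we have $\kappa>1/2$, so the corrected plot remains faithful in dimensions where Theorem 2 rules out the usual one. The exponent tends to one as $\alpha$ grows.

### 3.3 The construction

Assume that $p\ge3$, appending an independent normal column if necessary. Put

$$M=(n^\kappa/p)^{1/3},\qquad\sigma^2=M/n,\qquad t=\tfrac12\log(1+p\sigma^2).$$

Define the Ornstein–Uhlenbeck operator by

$$U_tf(z,y)=Ef\{e^{-t}z+(1-e^{-2t})^{1/2}\xi,\ y\},\qquad \xi\sim N(0,1).$$

All random draws below are independent. A quantity that is undefined on an event of vanishing probability may be set arbitrarily there.

**Step 1** Let the columns of $\boldsymbol O$ be a uniformly random orthonormal basis of the column space of $\boldsymbol X$. Draw a $p\times p$ standard Wishart matrix $\boldsymbol\Omega$ with $n-1$ degrees of freedom. Set $\widetilde{\boldsymbol X}=\boldsymbol O\boldsymbol\Omega^{1/2}$, with rows $\widetilde x_i^T$.

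**Step 2** Split the rows into two halves, and split each half into three nearly equal parts. Within a half, let $v_1,v_2,v_3$ be the unit vectors that the estimator of Lemma 3 gives on the three parts. Set

$$\widehat c=\Big\{\frac{(v_1^Tv_2)(v_1^Tv_3)}{v_2^Tv_3}\Big\}^{1/2},\qquad
\theta=\pm\Big\{\frac{v_1}{\widehat c}+\Big(\sigma^2-\frac{\widehat c^{-2}-1}{p}\Big)^{1/2}\xi\Big\},\tag{6}$$

with $\xi\sim N(0,I_p)$ and a fair random sign. The two halves give $\theta_1$ and $\theta_2$.

**Step 3** Reverse $\theta_2$ if $\theta_1^T\theta_2<0$. Draw $V$ uniformly from $[-n^{-1/2}\log n,\ n^{-1/2}\log n]$. Give observation $i$ the abscissa $\zeta_i=e^V\theta_j^T\widetilde x_i/|\theta_j|$, where $j$ is the half that does not contain $i$. If $\alpha\le2$, output $([\boldsymbol\zeta],\boldsymbol Y)$.

**Step 4** If $\alpha>2$, put $L=n^{1/(2\alpha+2)}$. Let $\mathcal C$ be the set of $\mu$-densities $g$ with $g\ge1/(2B)$ and $\|g\|_\alpha\le2B$. Let $\widehat g$ minimize

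$$\|U_tf\|^2-2\operatorname{ave}_i U_tf(\zeta_i,y_i)\tag{7}$$

over a smallest $L^{-\alpha}$-net of $\mathcal C$ in $L^2(\mu)$, where the average is over the second half. Replace each $\zeta_i$ in the first half by a draw from the density in $z$ proportional to

$$\widehat g(z,y_i)\exp\Big\{-\frac{(z-e^{-t}\zeta_i)^2}{2(1-e^{-2t})}\Big\}.\tag{8}$$

Recompute $\widehat g$ from the new first half, using (7) with $t=0$. Apply (8), with the original $t$, to the second half. Output $([\boldsymbol\zeta],\boldsymbol Y)$.

The responses are never altered, and no observation is discarded. The noise in Step 2 has two purposes. It makes the size of the error in the index known, and it removes the circular dependence between the halves.

Several devices are borrowed. The formula for $\widehat c$ is the triad formula of one-factor analysis. Adding noise to weaken dependence is familiar from selective inference (Tian and Taylor 2018). The exchange of halves in Step 4 follows Nussbaum (1996).

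The procedure uses $\alpha$ and $B$, and its abscissae are not a single linear combination of the predictors. We do not claim that it runs in polynomial time.

## 4 Variable selection

Now let $\Sigma=I$, and suppose that $\mathcal A=\{j:\eta_j\ne0\}$ has at most $s$ elements, where $2\le s\le p$. Fix a transformation $T:[0,1]\to[-1,1]$ that is not almost everywhere constant. We restrict $\mathcal Q$ by the coverage condition $|E\{ZT(Y)\}|\ge1/B$, with $B\ge B_0(\alpha,T)$. Let $\delta_n(s)$ be (4) for this model.

On a half of size $N$, with a noise level $\sigma$ to be chosen, compute

$$\theta=\frac1N\sum_iT(y_i)x_i+\Big\{\sigma^2-\frac1{N^2}\sum_iT(y_i)^2\Big\}^{1/2}\xi,\qquad \xi\sim N(0,I_p).\tag{9}$$

With $\nu=2\sigma\sqrt{\log p}$, form the adaptive lasso estimate (Zou 2006)

$$\widehat b=\arg\min_b\ |\theta-b|^2+2\nu^2\sum_j|b_j|/|\theta_j|.\tag{10}$$

Plot each half against the unit vector $\widehat b/|\widehat b|$ obtained from the other half.

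**Theorem 4** *In this model, let $\alpha\ge2$ and $p\ge n^{1+c}$ for a fixed $c>0$.*

1. *We have $\delta_n(s)\to0$ if and only if $s\log p=o(\sqrt n)$. In that case the plot just described is faithful for a suitable $\sigma$.*
2. *Restrict the directions further by $\min_{j\in\mathcal A}|\eta_j|\ge M_n\sqrt{(\log p)/n}$, where $M_n\to\infty$. If $s=o(n^\kappa)$, then selection by (10), followed by the procedure of Sect. 3.3 on the selected columns, is faithful.*

For $\alpha>2$ and polynomially growing $p$, consistent selection therefore raises the admissible sparsity by a power of $n$. Without it, undetectable coefficients blur the link, and no amount of smoothness removes the root-$n$ barrier.

## Appendix

Primes on functions denote derivatives in $z$. In the proofs of Theorems 3 and 4, the positive constants $c,C$ depend only on the fixed constants of the model, and stochastic orders are uniform over the parameters.

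A replacement *costs* $o(1)$ if it changes the law of the output by $o(1)$ in total variation. For this it is enough that a conditional total variation distance be $o_p(1)$.

We write $H$ for the Hellinger distance, so that $\mathrm{TV}(P^n,Q^n)\le\sqrt nH(P,Q)$. In $\mathbb R^k$,

$$\mathrm{TV}\{N(m_1,\sigma_1^2I),N(m_2,\sigma_2^2I)\}\le C\big(|m_1-m_2|/\sigma_1+\sqrt k\,|\sigma_2^2/\sigma_1^2-1|\big).\tag{11}$$

The *standard abscissae* of a plot form the vector $\boldsymbol\zeta$ on its line with $|\boldsymbol\zeta|^2=n$ and $\sum_i\zeta_i(2y_i-1)\ge0$. Suppose that $E\{Z(2Y-1)\}\ge c$ and $EZ^4\le C$. Then, with probability tending to one, the standard abscissae of $\mathcal S$ are

$$\boldsymbol\zeta=\widehat\lambda\boldsymbol Z,\qquad\widehat\lambda=\sqrt n/|\boldsymbol Z|=1+O_p(n^{-1/2}).\tag{12}$$

*Proof of Theorem 1* After a linear transformation, $\Sigma=I$. There are orthogonal unit vectors $\eta,u$ such that $m(Z)=E(u^TX\mid Z)$ is not zero. Since $E\{Zm(Z)\}=0$, it is not a multiple of $Z$.

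Let $q_0=1+\frac14\tanh(z)(2y-1)$ and $\dot\ell=q_0'/q_0$. For a smooth, compactly supported $b$, put $k=b(z)(2y-1)/q_0$. Under $q_0$, we have $E(k\dot\ell\mid Z)=b(Z)w(Z)$ for a fixed bounded function $w>0$. Hence $E\{b(Z)w(Z)Z\}$ and $E\{b(Z)w(Z)m(Z)\}$ are linearly independent functionals of $b$. We can therefore choose $b$ so that

$$Ek^2=1,\qquad E(Zk\dot\ell)=0,\qquad E(u^TX\,k\dot\ell)\ne0.$$

Differentiating $\int kq_0\,dy=0$ in $z$ gives $E(Zk')=-E(Zk\dot\ell)=0$.

Consider the submodel with direction $\eta\cos h_1+u\sin h_1$ and link $q_0(1+h_2k)$. Near the origin its links lie in $\mathcal Q$. It is differentiable in quadratic mean, with scores $u^TX\dot\ell$ and $k$. The information matrix is nonsingular because $u^TX$ is not a function of $Z$. Its off-diagonal entry is nonzero, so the information bound for estimating $h_2$ exceeds one.

Let $\widehat h=n^{-1}\sum_ik(\zeta_i,y_i)$, computed from the standard abscissae of $\mathcal S$. Take $(h_1,h_2)$ equal to any fixed vector divided by $\sqrt n$. By (12), a Taylor expansion and $E(Zk')=0$,

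$$\sqrt n(\widehat h-h_2)=n^{-1/2}\sum_ik(z_i,y_i)-\sqrt nh_2+o_p(1)\to_dN(0,1).$$

If $\delta_n\to0$ along a subsequence, the same statistic computed from a faithful plot is a regular estimator of $h_2$, based on the data, with asymptotic variance one. By the convolution theorem, a regular estimator has asymptotic variance at least the information bound (van der Vaart 1998, Theorem 8.8; its proof applies to randomized estimators and subsequences). This is a contradiction. □

*Proof of Theorem 2* The column space of $\boldsymbol X$ is spanned by $\boldsymbol Z$ and $p-1$ standard normal vectors independent of $(\boldsymbol Z,\boldsymbol Y)$. Their projections on the $(n-2)$-dimensional space $\{\boldsymbol1,\boldsymbol Z\}^\perp$ span a uniformly random subspace of dimension $p-1$. The residual of $\boldsymbol T$ on $\{\boldsymbol 1,\boldsymbol Z\}$ retains a fraction $\Xi$ of its squared length when projected on this subspace. This proves (5). The expected projection is $(p-1)/(n-2)$ times that residual.

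If $p\to\infty$, then

$$\sqrt n(\widehat\rho_n^2-\rho^2)=\sqrt n(\rho_n^2-\rho^2)+\{1-\rho^2+o_p(1)\}\,p/\sqrt n.$$

The left side and the first term on the right are the same function of the two plots, and that first term is tight. If $p/\sqrt n\to\infty$, their laws separate completely. If $\liminf p/\sqrt n>0$, the expectations of their arctangents differ by an amount bounded away from zero. □

The proof of part 1 of Theorem 3 uses five lemmas. Write $f=\sum_{j\ge0}f_j$ for the orthogonal decomposition of $f\in L^2(\mu)$ by Hermite degree in $z$. Then

$$U_tf=\sum_je^{-jt}f_j,\qquad\|f'\|^2=\sum_jj\|f_j\|^2.$$

The operator $U_t$ preserves pointwise lower bounds and does not increase $\|\cdot\|_\alpha$. If $(Z,Y)$ has $\mu$-density $g$, then $(e^{-t}Z+(1-e^{-2t})^{1/2}\xi,Y)$ has $\mu$-density $U_tg$.

**Lemma 1** *Put $\alpha_*=\min(\alpha,2)/2$.*

*(a) If $\|f\|_\alpha\le4B$, then $\sum_{j>J}\|f_j\|^2\le CJ^{-\alpha}$ for $J\ge1$, and $\|U_tf-f\|\le Ct^{\alpha_*}$.*

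*(b) For $q\in\mathcal Q$, let $R_{a,b}$ be the law of $(aZ+\sqrt b\,\xi,Y)$, with $\xi\sim N(0,1)$ independent of $(Z,Y)$. For $a_1,a_2\in[1/2,2]$ and $b_1,b_2\in[0,1]$,*

$$H(R_{a_1,b_1},R_{a_2,b_2})\le C(|a_1-a_2|+|b_1-b_2|^{\alpha_*}).$$

*Proof* (a) With $k=\lceil\alpha\rceil-1$, Hölder continuity gives $\|U_tf^{(k)}-f^{(k)}\|^2\le Ct^{\alpha-k}$. At $t=1/J$ this reads

$$\sum_{j\ge k}\frac{j!}{(j-k)!}\{1-e^{-(j-k)/J}\}^2\|f_j\|^2\le CJ^{k-\alpha}.$$

For $j>J\ge2k$ the weights are at least $cJ^k$, which proves the tail bound. For smaller $J$ it is trivial.

Next, $\|U_tf-f\|^2\le\sum_j\min(1,t^2j^2)\|f_j\|^2$. If $\alpha<2$, sum over dyadic blocks using the tail bound. If $\alpha\ge2$, use $\sum_jj^2\|f_j\|^2=\|f'\|^2+\|f''\|^2\le C$.

(b) Adding common noise does not increase $H$. It is therefore enough to bound $H(R_{a_1,0},R_{a_2,0})$ and $H(R_{a,0},R_{a,b})$. The first is at most $C|\log(a_1/a_2)|$, because the scale score $Z^2-1-Zq'/q$ has bounded variance.

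For the second, let $e^{2t}=1+b/a^2$ and divide the abscissa by $ae^t$. The two laws become $R_{e^{-t},0}$ and $(U_tq)\mu$. Both are within $Ct^{\alpha_*}$ of $q\mu$, by the first bound, part (a) and $q\ge1/B$. □

**Lemma 2** *For $p<n$, the pair $(\widetilde{\boldsymbol X},\boldsymbol Y)$ has the law of*

$$\big(\lambda\boldsymbol Z\widetilde\eta^T+\boldsymbol W(I-\widetilde\eta\widetilde\eta^T),\ \boldsymbol Y\big),\qquad\lambda=\chi_{n-p}/|\boldsymbol Z|.$$

*Here $\widetilde\eta$ is uniform on the sphere and $\boldsymbol W$ is a standard normal matrix. The variables $\widetilde\eta$, $\boldsymbol W$, $\chi_{n-p}$ and $(\boldsymbol Z,\boldsymbol Y)$ are independent.*

*Proof* By rotation invariance, $\boldsymbol O$ is a uniform frame and $w=\boldsymbol O^T\boldsymbol Z/|\boldsymbol Z|$ is uniform on the sphere. Moreover, $\boldsymbol O,w,|\boldsymbol Z|,\boldsymbol\Omega$ are independent.

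Put $\widetilde\eta=\boldsymbol\Omega^{-1/2}w/|\boldsymbol\Omega^{-1/2}w|$. Given $\widetilde{\boldsymbol X}$, it has the angular normal density $\det(\boldsymbol\Omega)^{1/2}(\widetilde\eta^T\boldsymbol\Omega\widetilde\eta)^{-p/2}$. Comparing the Wishart densities with $n-1$ and $n$ degrees of freedom shows that $\widetilde{\boldsymbol X}$ has density proportional to $\det(\boldsymbol\Omega)^{-1/2}$ relative to the standard normal law.

Hence $(\widetilde{\boldsymbol X},\widetilde\eta)$ has density proportional to $|\widetilde{\boldsymbol X}\widetilde\eta|^{-p}$ relative to the product of the normal and uniform laws. This factor changes only the law of $|\widetilde{\boldsymbol X}\widetilde\eta|$, from $\chi_n$ to $\chi_{n-p}$.

Finally, $\boldsymbol Z$ has the direction of $\widetilde{\boldsymbol X}\widetilde\eta$ and an independent length, and $\boldsymbol Y$ depends on all these variables only through $\boldsymbol Z$. □

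In the proof of part 1 we condition on $\widetilde\eta$ and call it $\eta$. We may then write $\widetilde x_i=Ax_i$, where $A=I+(\lambda-1)\eta\eta^T$ and $(x_i,y_i)$ is a sample from (1) with $\Sigma=I$. For $p=o(n)$,

$$\lambda=\lambda_0e^D,\qquad\lambda_0=(1-p/n)^{1/2},\qquad D=O_p(n^{-1/2}).\tag{13}$$

In particular, $(\lambda-1)^2=O_p(p/n)$.

**Lemma 3** *Let $p=o(n)$. There is an orthogonally equivariant randomized estimator which, on any fixed set of $N\ge n/7$ pairs $(\widetilde x_i,y_i)$, returns a unit vector $\widehat v$ with $1-(\widehat v^T\eta)^2=O_p(p/n)$.*

*Proof* Let $q^+$ and $q^-$ be the even and odd parts of $q-\bar q$ in $z$. Then $\max_\pm\|q^\pm\|^2\ge1/(2B^2)$.

Fix a small $\varepsilon>0$. By Lemma 1(a) and the Arzelà–Ascoli theorem, there are $t_0>0$ and a finite set $\mathcal H$ of functions of the form $U_{t_0}q^\pm$, $q\in\mathcal Q$, such that every $q^\pm$ is within $\varepsilon$ of a member of the same parity. We take $\mathcal H$ closed under $z\mapsto-z$. Its members have two bounded derivatives in $z$. For $v\in\mathbb R^p$, put

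$$\Phi_N(h,v)=\frac2N\sum_ih(v^Tx_i,y_i)-\|h\|^2,\qquad\Phi=E\Phi_N.$$

Let $(\widehat h,\widehat v)$ maximize the observable quantity $\Phi_N(h,Av)$ over $h\in\mathcal H$ and $|v|=1$. To make the choice equivariant, apply a Haar orthogonal transformation to the data beforehand and undo it afterwards. Reflecting both $\widehat h$ and $\widehat v$ preserves the criterion, so in the analysis we may assume that $r=\widehat v^T\eta\ge0$.

Let $G_h(v)=(\Phi_N-\Phi)(h,v)-(\Phi_N-\Phi)(h,\eta)$. Symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) give

$$E\sup_{|v-\eta|\le x}|G_h(v)|\le Cx\sqrt{p/n}.$$

Markov's inequality on dyadic shells then gives, for each fixed $c'>0$,

$$\sup_v\{|G_h(v)|-c'|v-\eta|^2\}=O_p(p/n).\tag{14}$$

The gradient and Hessian of $\Phi(h,\cdot)$ have bounded Euclidean and operator norms. Therefore $\sup_{|v|=1}|\Phi_N(h,Av)-\Phi(h,v)|=o_p(1)$. Also, $v\mapsto\Phi(h,Av)-\Phi(h,v)$ is $C|\lambda-1|$-Lipschitz on the unit ball.

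Let $g\in\{q^+,q^-\}$ have the parity of $\widehat h$, and put $g^{[r]}=\sum_jr^jg_j$. With probability tending to one,

$$\|g^{[r]}\|^2-\|\widehat h-g^{[r]}\|^2=\Phi(\widehat h,\widehat v)\ge\max_\pm\|q^\pm\|^2-2\varepsilon^2.$$

Since $\|g-g^{[r]}\|^2\le\|g\|^2-\|g^{[r]}\|^2$, it follows that $\|\widehat h-g\|\le2\varepsilon$ and $\|g\|^2\ge1/(2B^2)-2\varepsilon^2$. Lemma 1(a) with $J=\varepsilon^{-2/\alpha}$ yields $\|\widehat h'-g'\|\le C\varepsilon^{1-1/\alpha}$, with $C$ independent of $\varepsilon$.

For $j\ge1$ we have $1-r\le1-r^j\le j(1-r)$. Thus, if $\varepsilon$ is small enough,

$$\begin{aligned}\Phi(\widehat h,\eta)-\Phi(\widehat h,\widehat v)&=2\sum_{j\ge1}(1-r^j)\langle\widehat h_j,g_j\rangle\\&\ge2(1-r)\big(\|g\|^2-\|\widehat h'-g'\|\,\|g'\|\big)\ge c|\widehat v-\eta|^2.\end{aligned}$$

Combining this with the Lipschitz bound and with (14) for $c'=c/4$, we obtain

$$0\le\Phi_N(\widehat h,A\widehat v)-\Phi_N(\widehat h,A\eta)\le-\tfrac c2|\widehat v-\eta|^2+C|\lambda-1|\,|\widehat v-\eta|+O_p(p/n).$$

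Hence $|\widehat v-\eta|^2=O_p(p/n)$. □

For the next lemma, fix one half. Let $\mathcal G$ be a σ-field containing $\sigma(\boldsymbol Z,\boldsymbol Y,\lambda)$ and independent of that half's rows of $\boldsymbol W$ and random draws. Let $u\perp\eta$ be a $\mathcal G$-measurable unit vector. Let $\mathcal F$ be generated by $\mathcal G$ and the values $u^T\widetilde x_i$ in that half.

**Lemma 4** *If $p=o(n^\kappa)$, the conditional law of $\theta$ in (6) given $\mathcal F$ is within $o_p(1)$ in total variation of*

$$\mathcal N=\tfrac12N(\eta,\sigma^2I)+\tfrac12N(-\eta,\sigma^2I).$$

*Proof* Put $c_k=v_k^T\eta$. Given $\mathcal G$, the vectors $v_k$ are independent, and their laws are invariant under orthogonal maps that fix $\eta$. Their components orthogonal to $\eta$ thus have independent uniform directions. By Lemma 3, these components have lengths $O_p(\sqrt{p/n})$. Consequently, for $k\ne l$,

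$$v_k^Tv_l=c_kc_l+O_p(\sqrt p/n),\qquad\widehat c^2=c_1^2+O_p(\sqrt p/n),\qquad b:=u^Tv_1=O_p(n^{-1/2}).$$

Let $\mathcal F'$ be generated by $\mathcal F$, $c_1$ and $b$. It suffices to prove the claim given $\mathcal F'$. Write

$$\frac{v_1}{|c_1|}=\mathrm{sgn}(c_1)\eta+\frac b{|c_1|}u+\omega\sqrt p\,v^\perp,\qquad p\omega^2=\frac{1-c_1^2-b^2}{c_1^2}.$$

By equivariance, $v^\perp$ is uniform on the unit sphere of $\{\eta,u\}^\perp$ given $\mathcal F'$. Also $\omega=O_p(n^{-1/2})=o_p(\sigma)$.

Form $g$ by multiplying $v^\perp$ by an independent $\chi_{p-2}$ variable and adding an independent standard normal vector in $\mathrm{span}(\eta,u)$. Then $g\sim N(0,I_p)$ given $\mathcal F'$, and $|g-\sqrt p\,v^\perp|=O_p(1)$. On the $\mathcal F'$-measurable event $\{\omega<\sigma/2\}$, the vector

$$\theta^*=\pm\{\mathrm{sgn}(c_1)\eta+\omega g+(\sigma^2-\omega^2)^{1/2}\xi\}$$

has conditional law exactly $\mathcal N$. We use the same sign as in (6).

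Given everything except $\xi$, both $\theta$ and $\theta^*$ are spherical normal vectors. Their means differ by $O_p(n^{-1/2})$. Their variances differ by

$$|(\widehat c^{-2}-1)/p-\omega^2|=O_p\{1/(n\sqrt p)\}.$$

By (11), the distance between their laws is $O_p(M^{-1/2})=o_p(1)$. □

**Lemma 5** *Let $\alpha>2$, $L=n^{1/(2\alpha+2)}$ and $t=o(L^{-3})$. Uniformly over $g\in\mathcal C$, Step 4 turns a sample of size $n$ from $(U_tg)\mu$ into an array whose law is within $o(1)$ of $(g\mu)^n$ in total variation.*

*Proof* A Hölder ball on the unit square has supremum-norm entropy at most $C\varepsilon^{-2/\alpha}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Use mesh $\varepsilon(1+|k|)^\alpha$ on the square $[k,k+1]\times[0,1]$, for each $k\in\mathbb Z$. This gives the same entropy bound for $\mathcal C$ in $L^2(\mu)$. At $\varepsilon=L^{-\alpha}$ the bound is $Cn\varepsilon^2$.

Let $f^\circ$ be a net point within $\varepsilon$ of $g$. Suppose that $x=\|U_t(f-f^\circ)\|\ge4\varepsilon$. The difference of (7) at $f$ and $f^\circ$ has mean at least $x^2/2$. Its summands are bounded and have variance at most $Cx^2$. By Bernstein's inequality, it is nonpositive with probability at most $e^{-cnx^2}$.

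A union bound now shows that $d=g-\widehat g$ satisfies $\|U_td\|\le CL^{-\alpha}$ with probability tending to one. Let $\|f\|_*^2=\sum_j(1+j)^2\|f_j\|^2$, which is equivalent to $\|f\|^2+\|f'\|^2+\|f''\|^2$. Splitting the sum at $j=L^2$ and using Lemma 1(a), we get

$$\|d\|_*\le CL^2e^{tL^2}\|U_td\|+CL^{2-\alpha}\le CL^{2-\alpha}.\tag{15}$$

The same argument applies to a sample from $g\mu$, with $t=0$.

Given $\widehat g$, an observation transformed by (8) has $\mu$-density $g^\dagger=\widehat g\,U_t(U_tg/U_t\widehat g)$. With $r=U_td/U_t\widehat g$,

$$g^\dagger-g=\widehat g\,(U_tr-r)+\frac{\widehat g}{U_t\widehat g}(U_td-d)+\frac{\widehat g-U_t\widehat g}{U_t\widehat g}\,d.$$

The function $1/U_t\widehat g$ and its first two derivatives are bounded, so $\|r\|_*\le C\|d\|_*$. Since $\|U_tf-f\|\le t\|f\|_*$, the first two terms have norm at most $Ct\|d\|_*$.

The third term obeys the same bound. Indeed, $\partial_tU_t\widehat g=U_t(\widehat g''-z\widehat g')$ gives $|\widehat g-U_t\widehat g|\le Ct(1+|z|)$, and the Hermite recurrence gives $\|zd\|\le C\|d\|_*$. Hence, by (15),

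$$nH^2(g^\dagger\mu,g\mu)\le Cnt^2L^{4-2\alpha}=Ct^2L^6\to0.$$

At cost $o(1)$, the new first half may therefore be replaced by a sample from $g\mu$ independent of the second half. The same calculation then applies to the second half. □

*Proof of Theorem 3, part 1* Since $M^3p=n^\kappa$, we have $M\to\infty$, $M^2p=o(n)$ and $t=o(n^{\kappa-1})$.

We first decouple the halves. Apply Lemma 4 to the second half, with $\mathcal G$ generated by $(\boldsymbol Z,\boldsymbol Y,\lambda)$, the first half and $\theta_1$. Choose $u$ so that $\theta_1\in\mathrm{span}(\eta,u)$. The output of Step 3 is then a function of $\mathcal F$-measurable variables, $\theta_2$ and $V$. So $\theta_2$ can be replaced by an independent draw from $\mathcal N$ at cost $o(1)$.

Now apply the lemma to the first half, with the second half and the new $\theta_2$ in $\mathcal G$. This replaces $\theta_1$ in the same way.

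After the signs are aligned, $\eta^T\theta_1$ and $\eta^T\theta_2$ have a common sign with probability tending to one. Both $\mathcal Q$ and the law of $\mathcal S$ are invariant under reflection of the link, so we may take this sign to be positive. The half that uses $\theta_j$ now has abscissae

$$\zeta_i=e^V(1+\tau_j^2)^{-1/2}(\lambda z_i+\tau_j\xi_i),\qquad\tau_j=\frac{\sigma\chi_{(j)}}{|1+\sigma g_j|}.$$

Here $\chi_{(j)}\sim\chi_{p-1}$, and $g_j,\xi_i\sim N(0,1)$. These variables are independent of one another and of $(\boldsymbol Z,\boldsymbol Y,\lambda,V)$. Moreover,

$$\tau_j^2-p\sigma^2=O_p(\sqrt p\,\sigma^2+p\sigma^3)=o_p(n^{-1/2}).\tag{16}$$

Next we remove the variable $D$ of (13), which depends on $\boldsymbol Z$. Condition on $(\boldsymbol Z,\boldsymbol Y,\lambda)$ and make three replacements.

(i) Replace $\tau_j$ by $e^D\tau_j$. By (11), applied to a normal vector of length $\chi_{(j)}$, the cost is $O_p(\sqrt p|D|)=o_p(1)$. The abscissae become $e^{V+D}(1+e^{2D}\tau_j^2)^{-1/2}(\lambda_0z_i+\tau_j\xi_i)$.

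(ii) Replace $(1+e^{2D}\tau_j^2)^{-1/2}$ by $r_j=(1+\tau_j^2)^{-1/2}$. Given also $\tau_j$ and $V$, this rescales a normal vector by $1+O_p(\tau_j^2|D|)$. By (11), the cost is $O_p\{\tau_j^2|D|(|\boldsymbol Z|/\tau_j+\sqrt n)\}=o_p(1)$.

(iii) Replace $V+D$ by $V$. The cost is $O_p(1/\log n)$.

Given $V,\tau_1,\tau_2$, the halves are now independent samples from $R_{a_j,b_j}$, where $a_j=e^V\lambda_0r_j$ and $b_j=e^{2V}(1-r_j^2)$. Put

$$\lambda_*=e^V\lambda_0,\qquad a=\lambda_*e^{-t},\qquad b=1-e^{-2t}.$$

By (16) and $t\log n\to0$, both $a_j-a$ and $b_j-b$ are $o_p(n^{-1/2})$. Also $b_j=O_p(t)$.

If $\alpha\le2$, then $nt^\alpha\to0$. By Lemma 1(b), both halves can be replaced by samples from $R_{a,0}$ at cost $o(1)$. The plot then has exactly the law of $\mathcal S$.

If $\alpha>2$, Lemma 1(b) replaces both halves by samples from $R_{a,b}$. The $\mu$-density of this law is $U_tq_*$, where

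$$q_*(z,y)=\lambda_*^{-1}q(z/\lambda_*,y)\exp\{(1-\lambda_*^{-2})z^2/2\}$$

is the $\mu$-density of $(\lambda_*Z,Y)$.

Multiply the exponent by a fixed smooth cutoff evaluated at $z/\log n$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Renormalize, and call the result $g$. Since $|\lambda_*-1|\le Cn^{-c}$, the modified exponential factor tends to one uniformly, and each of its derivatives tends to zero uniformly. Hence $g\in\mathcal C$ for large $n$. The normal tail bound gives $\mathrm{TV}(g\mu,q_*\mu)=o(1/n)$.

Finally, $t=o(n^{\kappa-1})=o(L^{-3})$. By Lemma 5, Step 4 produces, up to cost $o(1)$, a sample from the law of $(\lambda_*Z,Y)$. Its plot has the law of $\mathcal S$. □

*Proof of Theorem 3, part 2* We construct an estimation problem in which the true plot does better than the data. Comparisons of Bayes risks at the scale of their fluctuations are also used by Axelrod et al. (2024). The integration by parts below is a truncated form of the van Trees argument (Gill and Levit 1995).

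Let $\Sigma=I$, $d=p-1$ and $\varrho=d/n^\kappa$. Appending independent normal columns shows that $\delta_n$ is nondecreasing in $p$. We may thus assume either that $\varrho\to\varrho_0\in(0,1]$, or that $\varrho\to\infty$ with $\varrho\le\log n$. For an integer $1\le K\le n^{1/(\alpha+1)}$, put

$$L=\lceil(n/K)^{1/(2\alpha)}\rceil,\qquad a=L^{-\alpha},\qquad\gamma=dL^2/n.$$

Then $K\le L^2$, $na^2\asymp K$ and $KL^2/n\to0$. We choose $K$ at the end, in such a way that $\gamma\le C$. The constants below do not depend on $K$.

*The prior.* Let $q_0=1+\frac12b(z)(2y-1)$, where $0\le b\le1$ is smooth, nonzero and supported in $[3,4]$. Let $\psi$ be smooth, nonzero and compactly supported in $(0,1)^2$, with $|\psi|\le1$ and $\psi(z,1-y)=-\psi(z,y)$.

Divide $[0,1]^2$ into $L^2$ equal squares, and form $K$ disjoint groups of $\lfloor L^2/K\rfloor$ squares. Let $\Psi_k$ be the sum of the rescaled copies of $\psi$ on the squares of group $k$. For $\vartheta\in\{-1,1\}^K$, set

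$$q_\vartheta=q_0+a\sum_k\vartheta_k\Psi_k.$$

For large $n$ these links lie in $\mathcal Q$ and satisfy $E\{Z(2Y-1)\}\ge c$. Draw $\vartheta$ and $\eta$ independently and uniformly.

Put $\varphi_k=\operatorname{artanh}(a\Psi_k)$ and $S_k=\sum_i\varphi_k(\eta^Tx_i,y_i)$. Given $\eta$ and the data, the signs $\vartheta_k$ are independent with means $m_k=\tanh S_k$.

The function $\varphi_k$ integrates to zero in $y$, and its support has area of order $1/K$. Given $\vartheta$, therefore,

$$ES_k^2\le C,\qquad g_k:=nE\varphi_k'^2\asymp L^2,\qquad nE\varphi_k''^2\le CL^4,\qquad nE\varphi_k'^4\le CL^4K/n.\tag{17}$$

Changing one observation changes at most two of the $m_k$, each by at most $Ca$. The Efron–Stein inequality gives

$$\operatorname{Var}(|m|^2\mid\vartheta)+\operatorname{Var}(|\vartheta-m|^2\mid\vartheta)\le Cna^2\le CK.\tag{18}$$

*The true plot recovers $m$.* Let $m^\circ$ be computed like $m$, but from the standard abscissae of $\mathcal S$. Put $S_k(x)=\sum_i\varphi_k(xz_i,y_i)$ for $x\in[1/2,2]$. Given $\vartheta$, the derivative of $S_k(x)$ in $x$ has variance at most $CL^2$. Its mean is at most $Cna^2L/K\le CL$ in absolute value, because $\varphi_k'$ integrates to zero in $y$ and $|q_\vartheta-1|\le a$ for $z\le2$.

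Integrating this derivative and using the Cauchy–Schwarz inequality, we obtain, for each fixed $h$,

$$E\sup_{|x-1|\le h/\sqrt n}\sum_k\{S_k(x)-S_k(1)\}^2\le Ch^2KL^2/n\to0.$$

By (12), it follows that

$$|m^\circ-m|=o_p(1).\tag{19}$$

*The data do not recover $m$.* Let $\widetilde m$ be any randomized function of the data, and put $\Delta=m-\widetilde m$. We claim that, for every $R>0$,

$$P(|\Delta|^2\le R)\le C\{R/(\gamma K)\}^{1/2}+C\iota,\qquad\iota=K^{-1/2}+d^{-1/2}+(K/n)^{1/2}.\tag{20}$$

We prove this given $\vartheta$. Let $\ell(\eta)=\sum_i\log q_\vartheta(\eta^Tx_i,y_i)$. Write $\nabla$ and $\Delta_{\rm sph}$ for the gradient and the Laplacian on the sphere, taken with the data fixed. Define

$$\mathcal DS=\Delta_{\rm sph}S+\langle\nabla\ell,\nabla S\rangle.$$

The conditional density of $\eta$ given the data is proportional to $e^\ell$. For bounded smooth $F$ with bounded gradient at each data value, integration by parts gives

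$$E\langle\nabla F,\nabla S_k\rangle=-E(F\,\mathcal DS_k),\tag{21}$$

whenever the two sides are integrable, as they are below.

Let $w_i=x_i-z_i\eta$. Given $\eta$, these are independent standard normal vectors in $\eta^\perp$, independent of $(\boldsymbol Z,\boldsymbol Y)$. Use the subscript $i$ for evaluation at $(z_i,y_i)$. Put $\dot\ell=q_\vartheta'/q_\vartheta$, which is bounded. Then $\nabla S_k=\sum_i\varphi_{ki}'w_i$, and

$$\mathcal DS_k=\sum_i\big\{(\varphi_{ki}''+\dot\ell_i\varphi_{ki}')|w_i|^2-d\,z_i\varphi_{ki}'\big\}+\sum_{i\ne j}\varphi_{ki}'\dot\ell_j\,w_i^Tw_j.$$

The terms of the first sum are independent. They have mean zero, because integration by parts in $z$ gives $E(\varphi_k''+\dot\ell\varphi_k'-Z\varphi_k')=0$. The variables $w_i^Tw_j$, $i<j$, are uncorrelated and have variance $d$. Hence (17) and $\gamma\le C$ give

$$E(\mathcal DS_k)^2\le C(d^2L^4+ndL^2)\le CndL^2.\tag{22}$$

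Let $\Gamma_{kl}=\langle\nabla S_k,\nabla S_l\rangle$. The $\varphi_k$ have disjoint supports. Given $(\eta,\boldsymbol Z,\boldsymbol Y)$, the vectors $\nabla S_k$ are therefore independent and spherical normal in $\eta^\perp$, with coordinate variances $\sum_i\varphi_{ki}'^2$. By (17), with $\|\cdot\|_F$ the Frobenius norm,

$$E|\Gamma_{kk}-dg_k|\le CdL^2\iota,\qquad E\|\Gamma\|_F^2\le C(Kd^2+K^2d)L^4.$$

By (17) and (18), $\sum_k(1-m_k^2)$ has mean at least $cK$ and variance at most $CK$. It follows that

$$J=\frac{\sum_k(1-m_k^2)\Gamma_{kk}-2\|\Gamma\|_F}{KdL^2}\quad\text{satisfies}\quad E(c_1-J)_+\le C\iota\tag{23}$$

for some $c_1>0$.

Take $F_k=\Delta_k/(R+|\Delta|^2)$. Then $\sum_kF_k^2\le1/(4R)$. Since $\widetilde m$ does not depend on $\eta$, we have $\nabla\Delta_k=(1-m_k^2)\nabla S_k$. Therefore

$$\sum_k\langle\nabla F_k,\nabla S_k\rangle=\frac{\sum_k(1-m_k^2)\Gamma_{kk}}{R+|\Delta|^2}-\frac{2\sum_{k,l}\Delta_k\Delta_l(1-m_l^2)\Gamma_{kl}}{(R+|\Delta|^2)^2}\ge\frac{KdL^2J}{R+|\Delta|^2}.$$

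Now (21)–(23) and the Cauchy–Schwarz inequality yield

$$c_1E\frac R{R+|\Delta|^2}-C\iota\le\frac R{KdL^2}\cdot\frac{(CKndL^2)^{1/2}}{2\sqrt R}\le C\Big(\frac R{\gamma K}\Big)^{1/2}.$$

This proves (20).

*Comparison of the losses.* Take any procedure, and let $\delta$ be its supremum in (4). Let $\widetilde m$ be the rule $m^\circ$ applied to its output. The laws of $(\vartheta,\widetilde m)$ and $(\vartheta,m^\circ)$ are within $\delta$ in total variation. Define

$$\Lambda(v)=K^{-1/2}\{|\vartheta-v|^2-E(|\vartheta-m|^2\mid\vartheta)\}.$$

By (18), $E\Lambda(m)^2\le C$. Let $v$ be any randomized function of $\eta$ and the data. The conditional independence of the signs gives

$$|\vartheta-v|^2=|\vartheta-m|^2+|m-v|^2+2|m-v|N_v,\qquad EN_v^2\le1.$$

Together with (19), this yields

$$\Lambda(m^\circ)=\Lambda(m)+o_p(1),\qquad\Lambda(\widetilde m)\ge\Lambda(m)+K^{-1/2}\big(|\Delta|^2/2-2N_{\widetilde m}^2\big).\tag{24}$$

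If $\gamma\sqrt K\to\infty$, then $K\to\infty$ and $\iota\to0$. By (20) and (24), $\Lambda(\widetilde m)\to\infty$ in probability, whereas $\Lambda(m^\circ)$ is tight. Hence $\delta\to1$.

More generally, suppose that $K$ exceeds a large constant. Apply (20) with $R=c\gamma K$ for a small $c$. For large $n$, the event $\{|\Delta|^2>R,\ |\Lambda(m)|\le C\}$ then has probability at least $1/4$. The arctangent is increasing and 1-Lipschitz, so (24) gives

$$\pi\delta\ge E\arctan\Lambda(\widetilde m)-E\arctan\Lambda(m^\circ)\ge c\min(1,\gamma\sqrt K)-2K^{-1/2}-o(1).\tag{25}$$

*Choice of $K$.* If $\alpha\ge2$, take $K=\lfloor n^{1/(\alpha+1)}\rfloor$. Then $\gamma\to0$ and $\gamma\sqrt K\asymp\varrho$, and both assertions follow.

If $\alpha<2$, then $\gamma\asymp\varrho K^{-1/\alpha}$. When $\varrho\to\infty$, take $K=\lfloor\varrho^\alpha\rfloor$, so that $\gamma\asymp1$ and $\gamma\sqrt K\to\infty$. When $\varrho\to\varrho_0$, take a fixed $K$ for which $\varrho_0K^{1-1/\alpha}$ is large. The right side of (25) is then bounded away from zero. □

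*Proof of Theorem 4* Put $b_0=E\{ZT(Y)\}$ and $\sigma^2=M/n$, with $M\to\infty$. Let $\mathcal F$ be as in Lemma 4, with $\lambda=1$.

Given $\mathcal F$, the component of (9) in $\{\eta,u\}^\perp$ is exactly $N(0,\sigma^2I)$. Its component in $\mathrm{span}(\eta,u)$ is an independent normal vector with mean $b_0\eta+O_p(n^{-1/2})$ and variance $\sigma^2\{1-O(1/M)\}$. By (11), the conditional law of $\theta$ is within $o_p(1)$ of $N(b_0\eta,\sigma^2I)$.

As in the proof of Theorem 3, we may replace $\theta_1,\theta_2$ at cost $o(1)$ by independent draws from this law. Here $u$ is chosen so that the other half's $\widehat b$ lies in $\mathrm{span}(\eta,u)$.

The solution of (10) is $\widehat b_j=\theta_j(1-\nu^2/\theta_j^2)_+$, coordinate by coordinate. With probability at least $1-2/p$, every coordinate of $\theta-b_0\eta$ is at most $\nu$ in absolute value. On this event $\widehat b$ vanishes outside $\mathcal A$, and

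$$|\widehat b-b_0\eta|^2\le4s\nu^2=16Ms(\log p)/n.$$

If $s\log p=o(\sqrt n)$, let $M$ grow so slowly that this bound is $o(n^{-1/2})$. Up to a common reflection, the halves are then independent samples from $R_{r_j,1-r_j^2}$ with $1-r_j=o(n^{-1/2})$. Lemma 1(b) proves sufficiency in part 1.

For part 2, take $M=M_n$. On the same event, $\widehat b$ has support exactly $\mathcal A$ for large $n$. Pad the selected columns to $\max(s,3)$ columns with independent normal ones. With probability tending to one, the output agrees with that of the procedure run on the true active columns, to which Theorem 3 applies.

It remains to prove necessity in part 1. We use a sparse mixture of the kind used by Ingster et al. (2010) and Cai and Guo (2017). Suppose that $s\log p\ge c_1\sqrt n$ along a subsequence. Then $l=\min(s-1,\lfloor\sqrt n\rfloor)$ satisfies $l\log p\ge c_2\sqrt n$ for some $c_2>0$.

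Take $q=1+\frac14\tanh(z)k(y)$, where $k$ is smooth, $|k|\le1$, $\int k=0$ and $\int kT\ne0$. Put $t=c_3/\sqrt n$ and $\tau^2=1-e^{-2t}$. Both $q$ and $U_tq$ belong to the model for large $n$.

Let $P_0$ be the law of the data with link $U_tq$ and direction $e_1$, the first coordinate vector. Let $P_1$ be the mixture with link $q$ and direction

$$\eta_{\mathcal J}=e^{-t}e_1+\tau l^{-1/2}\mathbf 1_{\mathcal J},$$

where $\mathcal J$ is a uniform $l$-subset of $\{2,\dots,p\}$. The likelihood ratio for one observation is $\Upsilon_{\mathcal J}=q(\eta_{\mathcal J}^TX,Y)/U_tq(X_1,Y)$.

Given $X_1$, the variables $q(\eta_{\mathcal J}^TX,y)$ and $q(\eta_{\mathcal J'}^TX,y)$ both have mean $U_tq(X_1,y)$. They are the same $B\tau$-Lipschitz function of two standard normal variables with correlation $|\mathcal J\cap\mathcal J'|/l$. By the Hermite expansion, their covariance is at most $B^2\tau^2|\mathcal J\cap\mathcal J'|/l$. Thus

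$$E_0\Upsilon_{\mathcal J}\Upsilon_{\mathcal J'}\le1+Ct|\mathcal J\cap\mathcal J'|/l.$$

The moment generating function of a hypergeometric variable is bounded by that of the corresponding binomial (Hoeffding 1963, Theorem 4). Hence

$$1+\chi^2(P_1,P_0)\le E\exp(Cnt|\mathcal J\cap\mathcal J'|/l)\le\exp\Big(\frac{l^2}{p-1}\,p^{Cc_3/c_2}\Big).$$

Since $l^2\le n\le p^{1/(1+c)}$, the right side tends to one if $c_3$ is small. Consequently, $2\delta_n(s)+o(1)$ is at least the distance between the laws of $\mathcal S$ under $q$ and under $U_tq$.

The correlation of $Z$ and $T(Y)$ is a constant $\rho\ne0$ under $q$, and it is $e^{-t}\rho$ under $U_tq$. The absolute sample correlation $|\rho_n|$ is a function of $\mathcal S$. By the central limit theorem, $\sqrt n(|\rho_n|-|\rho|)$ has normal limits under the two links whose means differ by $c_3|\rho|$. The distance therefore stays away from zero. □
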